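# The limits of maximality for the log density ANOVA model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Lin & Jeon (2004) characterized the log density smoothing spline ANOVA model of order $r$ by two properties: its densities are determined by their $r$ dimensional marginals, and adding any one higher order function destroys this. We ask how far the second property, maximality, extends beyond Sobolev spaces. It holds for some kernels that are analytic in arbitrarily wide strips. We show that it fails, for all $1\le r<d$ in dimension $d$, for every entire stationary kernel with a spectral density, including the Gaussian kernel. For these kernels one can add a generic infinite sequence of functions, obtaining a dense linear subspace of the saturated model, and the $r$ dimensional marginals still determine the density. We also construct real analytic universal kernels, one for each coordinate, for which the univariate marginals determine the density in the saturated model itself. In that model a single univariate marginal suffices unless the variables split into independent groups.

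## 1. INTRODUCTION

A log density ANOVA model of order $r$ expresses the logarithm of a density on $[0,1]^d$ as a sum of functions of at most $r$ variables each. The components are usually taken from tensor products of reproducing kernel Hilbert spaces. Sobolev spaces give the smoothing spline ANOVA model (Gu, 2002), while the Gaussian kernel is a standard choice for kernel exponential families (Sriperumbudur et al., 2017).

Lin & Jeon (2004) observed that in the smoothing spline model of order $r$ the $r$ dimensional marginals determine the joint density. Their Theorem 3.2 is a converse: if a small multiple of any higher order function $f$ is added to the log density, the terms of order at most $r$ can be adjusted to restore the marginals. They remark that parallel results hold for other functional ANOVA models. The same picture is familiar for contingency tables (Birch, 1963). For $r=1$, Carlier & Laborde (2020) show that any bounded interaction can be compensated by bounded main effects.

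Uniqueness holds for any spaces of continuous functions. The converse is more delicate, as the following example suggests. Let $d=2$ and $r=1$, and suppose that all components are entire functions, as they are for the Gaussian kernel. Let $g$ and $h$ be nonconstant and $\lambda\ne0$. The first marginal of $\exp\{u(x_1)+v(x_2)+\lambda g(x_1)h(x_2)\}$ is
$$e^{u(x_1)}Z\{\lambda g(x_1)\},\qquad Z(s)=\int_0^1e^{v+sh}.$$
The function $Z$ has exponential type, and $\log Z$ is strictly convex on the real line. By Hadamard's theorem $Z$ has a pair of conjugate zeros, and by Picard's theorem $\lambda g$ takes one of these values. So the marginal has a complex zero, which no marginal from the additive model has.

We show that this is a general phenomenon. For every entire stationary kernel with a spectral density and every $r<d$, one $r$ dimensional marginal determines the coefficients of generic added functions, whatever the terms of order at most $r$ may be. Analyticity in a strip of finite width is not enough for this conclusion. We then show that, with specially constructed kernels, maximality fails to the greatest possible extent: univariate marginals determine the interactions of all orders.

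The closest earlier example we know is linear. Ferrere et al. (2026, Appendix B.9) give a bivariate analytic density under which no nonzero polynomial is a pure interaction. Equivalently, the derivative of the marginal map at that one density is injective on polynomials. Our results concern the nonlinear map on a whole model. The proofs borrow three ideas: the accumulation of zeros of a partition function where two phases compete (Yang & Lee, 1952), the rescaling of Wiman–Valiron theory (Hayman, 1974), and the parameter count used for generic identifiability (Sontag, 2002).

Section 2 sets up the models and gives a sufficient condition for maximality. Sections 3 and 4 contain the two main results. Section 5 discusses their sharpness.

## 2. KERNEL ANOVA MODELS

Let $H_1,\dots,H_d$ be real reproducing kernel Hilbert spaces on $[0,1]$ that have continuous kernels and contain the constants. Write $H_j=\{1\}\oplus\bar H_j$. The model space of order $r$ is
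$$\mathcal F_r=\bigoplus_{|A|\le r}\ \bigotimes_{j\in A}\bar H_j ,$$
a closed subspace of the saturated space $\mathcal F_d=\otimes_{j=1}^dH_j$. We write $\eta=\sum_A\eta_A$ for this orthogonal decomposition and $\|\cdot\|$ for the norm.

A linear space $V\subset\mathcal F_d$ is *$r$-determined* if any two densities with logarithms in $V$ and the same $r$ dimensional marginals are equal. If $p$ and $q$ have the same $r$ dimensional marginals, then
$$\log p-\log q\in\mathcal F_r\ \Longrightarrow\ \int(p-q)(\log p-\log q)=0\ \Longrightarrow\ p=q. \tag{2.1}$$
So $\mathcal F_r$ is $r$-determined, as in Theorem 3.1 of Lin & Jeon. We call $\mathcal F_r$ *maximal* if no strictly larger linear subspace of $\mathcal F_d$ is $r$-determined.

In the *stationary model*, each $H_j$ is the space $H$ with kernel $1+K(x-y)$, where
$$K(x)=\int e^{i\xi x}S(\xi)\,d\xi$$
and the spectral density $S$ is an even probability density. We call $K$ *entire* if $\int e^{t\xi}S(\xi)\,d\xi<\infty$ for all real $t$. The Gaussian and sinc kernels are examples.

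PROPOSITION 2.1. *If $\mathcal F_d$ is closed under multiplication, then $\mathcal F_r$ is maximal for $1\le r<d$. This is so in the stationary model whenever $S*S\le CS$ for some constant $C$.*

*Proof.* By the closed graph theorem multiplication is bounded, so $\exp$ is a smooth map on $\mathcal F_d$. Let $E_j$ denote integration over $x_j$, and put
$$\Pi=\sum_{|A|\le r}\ \prod_{j\in A}(I-E_j)\prod_{j\notin A}E_j .$$
This is a bounded projection of $\mathcal F_d$ onto $\mathcal F_r$, and it preserves $r$ dimensional marginals.

Take $f\in\mathcal F_d\setminus\mathcal F_r$. At $(\eta,\lambda)=(0,0)$ the derivative of $\Pi\exp(\eta+\lambda f)$ with respect to $\eta\in\mathcal F_r$ is the identity. By the implicit function theorem, $\Pi\exp(\eta+\lambda f)=1$ has a solution for small $\lambda\ne0$. Then $\exp(\eta+\lambda f)$ is a nonuniform density with uniform $r$ dimensional marginals.

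If $S*S\le CS$, then $(C+2)(1+K)-(1+K)^2$ is positive semidefinite. Hence so is $(C+2)^d\mathcal K-\mathcal K^2$, where $\mathcal K$ is the kernel of $\mathcal F_d$. By the product and inclusion theorems of Aronszajn (1950), a product of two elements of $\mathcal F_d$ lies in the space with kernel $\mathcal K^2$, and that space is contained in $\mathcal F_d$. $\square$

The condition holds for
$$S(\xi)\propto(1+\xi^2)^{-m}e^{-a|\xi|},\qquad m>1/2,\quad a\ge0, \tag{2.2}$$
because $|\zeta|+|\xi-\zeta|\ge|\xi|$ and one of the two summands is at least $|\xi|/2$. For $a=0$ and integer $m$ we obtain the Sobolev spaces, with an equivalent norm. For $a>0$ the function $K$ is holomorphic in the strip $|\operatorname{Im}x|<a$.

## 3. FAILURE OF MAXIMALITY FOR ENTIRE STATIONARY KERNELS

THEOREM 3.1. *Consider the stationary model with $K$ entire, and let $1\le r<d$. The product space $\mathcal F_d^{\mathbb N}$ contains a dense $G_\delta$ set of sequences $(f_1,f_2,\dots)$ with the following properties.*

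*(i) For $\eta\in\mathcal F_r$ and finitely supported real $c$, the marginal of $\exp(\eta+\sum_ic_if_i)$ in the first $r$ variables determines $c$.*

*(ii) The space $V=\mathcal F_r+\operatorname{span}\{f_1,f_2,\dots\}$ is $r$-determined and dense in $\mathcal F_d$.*

In particular, the conclusion of Theorem 3.2 of Lin & Jeon fails for these kernels at every density of the order $r$ model and for every $f\in V\setminus\mathcal F_r$.

In the proof we send the first $r$ variables to $i\infty$ together. An added function can involve all of these variables as well as the variables of integration. A term of order at most $r$ either involves fewer of them, and so grows more slowly, or comes out of the integral as a factor without zeros.

We need some notation and three lemmas. The complexification of $H$ consists of the entire functions
$$u(x)=a+\int e^{i\xi x}\hat u(\xi)S(\xi)\,d\xi,\qquad \|u\|^2=|a|^2+\int|\hat u|^2S<\infty .$$
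Put $\kappa(t)^2=1+\int e^{2t\xi}S(\xi)\,d\xi$. This function is even and increasing in $|t|$. By the Cauchy–Schwarz inequality, for $\eta\in\mathcal F_d$ and complex arguments,
$$|\eta_A(x)|\le\|\eta\|\prod_{j\in A}\kappa(\operatorname{Im}x_j). \tag{3.1}$$

Let $B\in(0,\infty]$ be the supremum of the support of $S$. The functions $u\in H$ whose $\hat u$ is supported in $[-b,b]$ for some $0<b<B$ form a dense subspace $H^0$. Since $e^{b't}=O\{\kappa(t)\}$ as $t\to\infty$ for $b<b'<B$, each $u\in H^0$ satisfies
$$|u(x)|\le C\kappa(\operatorname{Im}x)^\theta\quad\text{for some }C\text{ and some }\theta<1. \tag{3.2}$$

Every polynomial is a uniform limit on $\{|x|\le2\}$ of elements of the complexification of $H$. Indeed, if a measure $\nu$ on this disc annihilates that space, then $\int e^{i\xi x}d\nu(x)$ vanishes for $\xi$ in a set of positive measure, and hence for all $\xi$. So $\nu$ annihilates the polynomials, and the Hahn–Banach theorem applies.

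LEMMA 3.1. *There are $t_n\to\infty$ and a bounded sequence $\rho_n>0$ with the following properties, where $M_n=\kappa(t_n)\to\infty$ and $\Delta_n=\{x\in\mathbb C:|x|\le t_n+\rho_n\}$.*

*(a) $\kappa(\operatorname{Im}x)\le e^2M_n$ on $\Delta_n$, and $t_n/\rho_n=O(\log^3M_n)$.*

*(b) The functions $e_n^\pm(x)=\{1+K(x\pm it_n)\}/M_n$ have norm one. Uniformly for $|w|\le1/2$,*
$$e_n^+(it_n+\rho_nw)/M_n\to\gamma(w),\qquad e_n^-(it_n+\rho_nw)\to0,$$
*where $\gamma$ is holomorphic, $\gamma(0)=1$ and $\gamma'(0)=-i$.*

*Proof.* The function $L=\log\kappa$ is positive and convex, and $L'>0$ on $(0,\infty)$. Hence $t=O\{L(t)\}$. We use the argument of Borel's growth lemma.

The set of $t\ge1$ with $L'>L^2$ has finite measure, because $\int_1^\infty L'/L^2<\infty$. The set of $t\ge1$ with $L'\{t+1/L'(t)\}>2L'(t)$ also has finite measure. Indeed, such a point with $2^m\le L'(t)<2^{m+1}$ lies within $2^{-m}$ of the first point where $L'=2^{m+1}$, and the integers $m$ that occur are bounded below.

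Choose $t_n\to\infty$ outside both sets and put $\rho_n=1/L'(t_n)$. Then $L(t_n+\rho_n)\le L(t_n)+2$ and $t_n/\rho_n\le t_nL(t_n)^2$. This gives (a).

The norms in (b) follow from the spectral representation. The functions $\gamma_n(w)=e_n^+(it_n+\rho_nw)/M_n$ are bounded by $e^2$ on the unit disc. They satisfy $\gamma_n(0)=1$ and $\gamma_n'(0)=-i\rho_nL'(t_n)=-i$. We pass to a convergent subsequence by Montel's theorem. Finally, $e_n^-(it_n+\rho_nw)=\{1+K(\rho_nw)\}/M_n\to0$. $\square$

Put $k=d-r$ and $Q=[0,1]^k$. Let $U$ be the polydisc $\{z\in\mathbb C^k:\max_j|z_j|<2\}$, and let $\|\cdot\|_U$ be the supremum norm on it. The next lemma is the usual saddle point approximation, with the uniformity that we need.

LEMMA 3.2. *Let $\varphi$ be entire and real on $\mathbb R^k$. Suppose its maximum over $Q$ is attained exactly at interior points $a_1,\dots,a_m$, each with negative definite Hessian. Then there is $\varepsilon>0$ such that every holomorphic $\psi$ with $\|\psi-\varphi\|_U<\varepsilon$ has a unique critical point in a fixed neighbourhood of each $a_j$. The critical values $v_j(\psi)$ are continuous in $\psi$. As $\Lambda\to\infty$, uniformly in $\psi$,*
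$$\int_Qe^{\Lambda\psi}=\Lambda^{-k/2}\sum_{j=1}^me^{\Lambda v_j(\psi)}\{A_j(\psi)+o(1)\},$$
*where $|A_j(\psi)|$ is bounded away from $0$ and $\infty$.*

*Proof.* Cauchy's estimates and the implicit function theorem give the critical points $a_j(\psi)=a_j+O(\|\psi-\varphi\|_U)$ and their continuity. Fix disjoint closed cubes $Q_j\subset Q$, centred at $a_j$, on which the Hessian of $\varphi$ is negative definite.

Translate $Q_j$ by $a_j(\psi)-a_j$, one coordinate at a time. By Cauchy's theorem this changes the integral only by integrals over sets within $O(\varepsilon)$ of $\partial Q_j$. For small $\varepsilon$ we have $\operatorname{Re}\psi\le\operatorname{Re}v_1(\psi)-\delta$ on those sets and on $Q\setminus\bigcup_jQ_j$, with a fixed $\delta>0$. Their contribution is absorbed in the error term.

On the translated cube the real part of the Hessian of $\psi$ is uniformly negative definite. Thus $\operatorname{Re}\psi\{a_j(\psi)+y\}\le\operatorname{Re}v_j(\psi)-c|y|^2$ there, with $y$ real and $c>0$ fixed. The third derivatives are uniformly bounded. Substituting $y=\Lambda^{-1/2}s$ gives the expansion with
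$$A_j(\psi)=\int_{\mathbb R^k}\exp\big[\tfrac12s^{\mathsf T}\psi''\{a_j(\psi)\}s\big]\,ds ,$$
which for small $\varepsilon$ is close to the positive number $A_j(\varphi)$. $\square$

We apply the lemma to both $\varphi$ and $-\varphi$, with a common $\varepsilon$, where
$$\varphi(z)=\sin3\pi z_1+\sum_{j=2}^k\sin2\pi z_j .$$
On $Q$ this function has two maximum points, with $z_1=1/6$ and $z_1=5/6$, but only one minimum point. This asymmetry will reveal the sign of a coefficient. Write $v_1,v_2$ for the critical values associated with $\varphi$, and $v_0$ for the one associated with $-\varphi$.

For $\psi=\varphi+isz_1$ with small $s>0$ we have $v_2(\psi)-v_1(\psi)=2is/3+O(s^2)$. Approximate $\psi$ on $U$ to within $s^2$ by a finite sum of products of elements of the complexification of $H$. Then multiply by a suitable unimodular constant $1+O(s)$. We obtain a function $h$ in the complexification of $H^{\otimes k}$ with
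$$\|h-\varphi\|_U<\varepsilon/4,\qquad v_2(h)-v_1(h)=2i\beta,\quad\beta>0. \tag{3.3}$$

With $h^*(z)=\overline{h(\bar z)}$, define
$$\tau_n(x_1,\dots,x_r,z)=h(z)\prod_{j=1}^re_n^+(x_j)+h^*(z)\prod_{j=1}^re_n^-(x_j).$$
The two terms are conjugate at real arguments, so $\tau_n\in\mathcal F_d$ and $\|\tau_n\|\le2\|h\|$. We write $\tau_n(x,z)$ for the restriction to $x_1=\dots=x_r=x$, and do likewise for other functions.

Put $\Lambda_n=M_n^r$ and $\Gamma=\gamma^r$. Fix a disc $D\subset\{|w|<1/2\}$, centred at $0$, on which $\|\Gamma(w)h-\varphi\|_U<\varepsilon/2$. By Lemma 3.1, $\tau_n=O(\Lambda_n)$ on $\Delta_n\times U$, and
$$\tau_n(it_n+\rho_nw,z)/\Lambda_n\to\Gamma(w)h(z)\quad\text{uniformly on }D\times U. \tag{3.4}$$

LEMMA 3.3. *Let $\lambda_n\to\lambda$ be real numbers. Let $R_n(x,z)$ be entire and real at real arguments, with $R_n=O(M_n^{r-\delta})$ uniformly on $\Delta_n\times U$ for some $0<\delta\le1$. Put*
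$$I_n(x)=\int_Q\exp\{\lambda_n\tau_n(x,z)+R_n(x,z)\}\,dz,\qquad u_n(w)=\Lambda_n^{-1}\log|I_n(it_n+\rho_nw)| .$$
*Then every subsequence of $(u_n)$ has a further subsequence that converges in $L^1_{\rm loc}(D)$ to the sum of $\beta\lambda^+|\operatorname{Im}\Gamma|$ and a harmonic function, where $\lambda^+=\max(\lambda,0)$.*

*Proof.* Put $N_n=M_n^{r-\delta}\ge1$. After passing to a subsequence, one of the following two cases holds.

*Case 1: $|\lambda_n|\Lambda_n/N_n\to\infty$, and $\lambda_n$ has constant sign.* By (3.4), the exponent at $x=it_n+\rho_nw$ equals $\lambda_n\Lambda_n\psi_n$, where $\psi_n\to\Gamma(w)h$ uniformly on $U$. Multiplying a function by a nonzero constant multiplies its critical values by that constant.

Suppose first that $\lambda_n>0$. For almost every $w$ we have $\operatorname{Im}\Gamma(w)\ne0$, and then by (3.3) the two numbers $\Gamma(w)v_j(h)$ have different real parts. One term in Lemma 3.2 dominates, so
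$$u_n\to\lambda\max_{j=1,2}\operatorname{Re}\{\Gamma v_j(h)\}
=\tfrac12\lambda\operatorname{Re}\big[\Gamma\{v_1(h)+v_2(h)\}\big]+\beta\lambda|\operatorname{Im}\Gamma|$$
almost everywhere. If $\lambda_n<0$, Lemma 3.2 for $-\varphi$ gives $u_n\to|\lambda|\operatorname{Re}\{\Gamma v_0(-h)\}$, which is harmonic.

The $u_n$ are subharmonic and uniformly bounded above. On a domain, such a sequence either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ (Hörmander, 1990, Theorem 4.1.9). The pointwise limits exclude the first alternative and identify the limit in the second.

*Case 2: $|\lambda_n|\Lambda_n=O(N_n)$.* Here $\lambda=0$. The exponent is bounded in modulus by $CN_n$ on $\Delta_n\times Q$, and it is real at $x=0$. Therefore $CN_n-\log|I_n|$ is nonnegative and superharmonic on $\Delta_n$, and is at most $2CN_n$ at the centre. By the mean value inequality, the average of $\big|\log|I_n|\big|$ over $\Delta_n$ is at most $3CN_n$. By Lemma 3.1(a),
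$$\int_D|u_n|\le3\pi C(1+t_n/\rho_n)^2N_n/\Lambda_n=O(M_n^{-\delta}\log^6M_n)\to0. \qquad\square$$

*Proof of Theorem 3.1.* Fix positive integers $m$ and $j\le N$, and a sign $\sigma=\pm1$. Let $\mathcal B$ be the set of $(f_1,\dots,f_N)\in\mathcal F_d^N$ for which there exist $c,c'\in[-m,m]^N$ and $\eta,\eta'\in\mathcal F_r$ of norm at most $m$ such that
$$(\sigma c_j)^+-(\sigma c_j')^+\ge1/m \tag{3.5}$$
and
$$\int_Q\exp\Big(\eta+\sum_ic_if_i\Big)dz=\int_Q\exp\Big(\eta'+\sum_ic_i'f_i\Big)dz\quad\text{on }[0,1]^r. \tag{3.6}$$
Closed balls of $\mathcal F_r$ are weakly compact, and a weakly convergent sequence converges pointwise and boundedly. So $\mathcal B$ is closed, by dominated convergence.

Suppose that $\mathcal B$ has an interior point $(f_1,\dots,f_N)$. We may take each $f_i$ to be a finite sum of products of elements of $H^0$. Since $\|\tau_n\|$ is bounded, there is $a>0$ such that replacing $f_j$ by $f_j+\sigma a\tau_n$ gives a point of $\mathcal B$ for every $n$. Let $c_n,c_n',\eta_n,\eta_n'$ satisfy (3.5) and (3.6) for that point. Along a subsequence,
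$$\lambda_n=\sigma ac_{nj}\to\lambda,\qquad\lambda_n'=\sigma ac_{nj}'\to\lambda',\qquad\lambda^+-\lambda'^+\ge a/m .$$

Let $\alpha_n$ be the component of $\eta_n$ indexed by $\{1,\dots,r\}$, and put
$$R_n=\eta_n-\alpha_n+\sum_ic_{ni}f_i .$$
Every component of $\eta_n-\alpha_n$ involves at most $r-1$ of the first $r$ variables. By (3.1) and (3.2), $R_n(x,z)=O(M_n^{r-1}+M_n^{r\theta})$ on $\Delta_n\times U$ for some $\theta<1$. So Lemma 3.3 applies to $(\lambda_n,R_n)$, and in the same way to the primed quantities.

On the diagonal, (3.6) reads $e^{\alpha_n}I_n=e^{\alpha_n'}I_n'$. Both sides are entire, so this identity holds on $\mathbb C$. Hence $u_n-u_n'$ agrees almost everywhere with a harmonic function. Limits in $L^1_{\rm loc}$ of harmonic functions are harmonic, so Lemma 3.3 shows that
$$\beta(\lambda^+-\lambda'^+)|\operatorname{Im}\Gamma|$$
is harmonic on $D$. This function attains its minimum at $0$, because $\Gamma(0)=1$. It is not constant, because $\Gamma'(0)=-ir$. This contradicts the minimum principle, so $\mathcal B$ is nowhere dense.

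There are countably many sets $\mathcal B$. By Baire's theorem, the sequences whose initial segments avoid all of them form a dense $G_\delta$ set. Such a sequence satisfies (i): if $c_j\ne c_j'$, then (3.5) holds for some $\sigma$ and all large $m$, after exchanging $c$ and $c'$ if necessary. By (i) and (2.1), $V$ is $r$-determined. Finally, $\mathcal F_d$ is separable, so the sequences that are dense in $\mathcal F_d$ also form a dense $G_\delta$ set. The intersection of the two sets has all the required properties. $\square$

## 4. A SATURATED MODEL DETERMINED BY UNIVARIATE MARGINALS

The space $V$ of Theorem 3.1 is not an ANOVA truncation. If we are free to choose the kernels, the larger model can be the saturated ANOVA model.

The *graph* of a smooth function $\eta$ on $[0,1]^d$ joins distinct indices $i$ and $l$ when $\partial_i\partial_l\eta\not\equiv0$. Let $J_j(\eta)$ be the connected component of $j$. For a smooth positive density $p$, the components of the graph of $\log p$ form the finest partition of the variables into independent groups.

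THEOREM 4.1. *For each $d\ge2$ there are increasing real analytic diffeomorphisms $T_1,\dots,T_d$ of $[0,1]$ and weights $0<\omega_n\le2^{-n}$ with the following property. Let $H_j$ have kernel*
$$\sum_{n\ge0}\omega_n^2\,T_j(x)^nT_j(y)^n .$$
*If two densities $p,q$ with logarithms in $\mathcal F_d$ have the same $j$th univariate marginal, then $J_j(\log p)=J_j(\log q)$, and their marginals on this set of variables agree.*

*In particular, $\mathcal F_d$ is $1$-determined. A density whose logarithm has a connected graph is determined within this model by any one of its univariate marginals.*

These kernels are real analytic. They are also universal, meaning that $H_j$ is dense in $C[0,1]$, by the Weierstrass theorem.

Let $Y_{jn}$ be independent and uniform on $[-1,1]$, and define positive real analytic densities
$$g_j(t)=1+\sum_{n\ge1}3^{-n}Y_{jn}\cos\pi nt .$$
Let $T_j$ be the quantile function of $g_j$. The change of variables $t_j=T_j(x_j)$ preserves graphs, and turns the $j$th marginal into
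$$\mathcal M_jF(t_j)=\int F(t)\prod_{i\ne j}g_i(t_i)\,dt_i .$$
An *exponential polynomial* will mean a finite sum $\sum_ic_ie^{P_i(t)}$ with real $c_i$ and real polynomials $P_i$. We first treat these in two lemmas.

LEMMA 4.1. *Almost surely, the following holds for all $j\ne l$ and all exponential polynomials $F$. Put*
$$G(t_j,t_l)=\int F(t)\prod_{i\ne j,l}g_i(t_i)\,dt_i .$$
*If $\mathcal M_jF=0$, then the functions $G(\cdot,y)$, $y\in[0,1]$, span a finite dimensional space.*

*Proof.* Fix $j$ and $l$, and condition on all $g_i$ with $i\ne l$. Fix also bounds on the number of terms and on the degrees, so that $F=F_\theta$ depends smoothly on a parameter $\theta\in\mathbb R^N$. Put
$$a_n(\theta,s)=\int_0^1G_\theta(s,y)\cos\pi ny\,dy .$$
Suppose that the span in the statement is infinite dimensional. By Fejér's theorem, so is the span of the functions $a_n(\theta,\cdot)$, $n\ge1$. Hence there are distinct $n_0,\dots,n_N\ge1$ and rational $s_0,\dots,s_N\in[0,1]$ for which the matrix $\{a_{n_k}(\theta,s_i)\}$ is invertible.

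Fix one of the countably many choices of these indices and points, and condition on the remaining $Y_{ln}$. On the open set of $\theta$ where the matrix is invertible, the $N+1$ linear equations $\mathcal M_jF_\theta(s_i)=0$ express $(Y_{ln_0},\dots,Y_{ln_N})$ as a smooth function of $\theta$. A smooth image in $\mathbb R^{N+1}$ of an open subset of $\mathbb R^N$ is Lebesgue null. The exceptional events are measurable, being projections of $\sigma$-compact sets. Fubini's theorem and a countable union complete the proof. $\square$

Fix densities $g_1,\dots,g_d$ with this property. For a given $j$, write $J(P)=J_j(P)$, and call a polynomial $P$ *rooted* if it depends only on the variables in $J(P)$.

LEMMA 4.2. *Let $F=\sum_ic_ie^{P_i}$ be a nonempty finite sum in which the $c_i$ are nonzero, the $P_i$ are rooted, and no two $P_i$ differ by a constant. Then $\mathcal M_jF\ne0$.*

*Proof.* We use induction on the size of $\bigcup_iJ(P_i)$. If this set is $\{j\}$, then $\mathcal M_jF=F$. This analytic function is nonzero, because one term dominates as $t_j\to+\infty$.

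Otherwise, number the terms so that $J=J(P_1)$ has the largest size. Choose a leaf $l\ne j$ of a spanning tree of $J$ in the graph of $P_1$. Suppose that $\mathcal M_jF=0$, and let $\nu$ be the dimension in Lemma 4.1. For any $y_0,\dots,y_\nu\in[0,1]$ there is then a nonzero vector $b$ with $\sum_kb_kG(\cdot,y_k)=0$.

Let $P_i^y$ be $P_i$ with $t_l=y$. Let $\hat P_i^y$ be the sum of its nonconstant monomials in the variables of $J(P_i^y)$. This polynomial is rooted, and the remaining monomials involve none of those variables. Integrating them out gives $\mathcal M_je^{P_i^y}=Z_i(y)\,\mathcal M_je^{\hat P_i^y}$ with $Z_i(y)>0$. Therefore
$$\mathcal M_j\Big\{\sum_{i,k}b_kc_iZ_i(y_k)\exp\big(\hat P_i^{y_k}\big)\Big\}=0. \tag{4.1}$$
The variable $t_l$ has disappeared. By the induction hypothesis, every coefficient in (4.1) vanishes once equal exponents are collected. We show that for almost every $(y_0,\dots,y_\nu)$ this forces $b=0$.

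For all but finitely many $y$ we have $J(P_1^y)=J\setminus\{l\}$, and then $\hat P_1^y=P_1^y-P_1^y(0)$. Since $l$ has a neighbour, some coefficient of $P_1^y-P_1^y(0)$ is a nonconstant polynomial in $y$. So $\hat P_1^y$ equals any given polynomial for only finitely many $y$. For almost every choice of the points, the equality $\hat P_i^{y_{k'}}=\hat P_1^{y_k}$ therefore requires that $k'=k$ and that $P_i$ depend on $t_l$.

When the equality holds, $J(P_i)$ contains both $l$ and $J(P_i^{y_k})=J\setminus\{l\}$. Since $J$ has the largest size, $J(P_i)=J$. It follows that $P_i^{y_k}-P_1^{y_k}$ is constant. Outside a finite set of values of $y_k$, this happens only if $D_i=P_i-P_1$ is a polynomial in $t_l$ alone. Conversely, for such $i$ the exponents do agree, and $Z_i=Z_1e^{D_i}$.

The collected coefficient of $\exp(\hat P_1^{y_k})$ is thus
$$b_kZ_1(y_k)\sum_ic_ie^{D_i(y_k)},$$
where the sum runs over the indices just described, which include $i=1$. As in the first step of the induction, the sum is a nonzero analytic function of $y_k$. For almost every choice of the points we conclude that all $b_k=0$, a contradiction. $\square$

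*Proof of Theorem 4.1.* For $n\ge1$, let $\mathcal P_{jn}$ consist of the polynomials $P$ with the following two properties. First, $P$ has degree at most $n$ in each variable and coefficients in $[-n,n]$. Second, there is a tree, whose vertices include $j$ and every variable on which $P$ depends, such that $\|\partial_i\partial_lP\|_\infty\ge1/n$ for each edge $\{i,l\}$. Supremum norms are taken over the unit cube.

The set $\mathcal P_{jn}$ is compact, and its members are rooted. By Lemma 4.2,
$$\varepsilon_n=\min_j\ \min\big\{\|\mathcal M_j(e^P-e^{P'})\|_\infty:\ P,P'\in\mathcal P_{jn},\ \|P-P'\|_\infty\ge1/n\big\}>0 .$$
Put $\varepsilon_0=\omega_0=1$ and
$$\omega_{n+1}=\min\{\omega_n/2,\ \varepsilon_n/(n+1)\}.$$

In the variables $t$, an element of $\mathcal F_d$ is a power series $\sum_\alpha a_\alpha t^\alpha$ with $|a_\alpha|\le C\prod_i\omega_{\alpha_i}$. The series converges on the cube together with all its derivatives. Truncating it at degree $n$ in each variable causes a uniform error of at most $Cd2^d\omega_{n+1}$.

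Now let $p$ and $q$ have the same $j$th marginal. Let $\zeta$ be the logarithm of the marginal of $p$ on $J_j(\log p)$, written in the variables $t$, and define $\zeta'$ from $q$ in the same way. Up to additive constants these are subseries of $\log p$ and $\log q$, and $\mathcal M_je^\zeta=\mathcal M_je^{\zeta'}$.

Suppose that $\zeta\ne\zeta'$. For all large $n$ their truncations belong to $\mathcal P_{jn}$ and are at least $1/n$ apart. Hence
$$\varepsilon_n\le C'\omega_{n+1}\le C'\varepsilon_n/(n+1),$$
with $C'$ independent of $n$, which is impossible. So $\zeta=\zeta'$, and also $J_j(\log p)=J_j(\zeta)=J_j(\log q)$. The last two assertions follow because a density is the product of its marginals on the components of its graph. $\square$

## 5. DISCUSSIONS

The kernels (2.2) show that "entire" in Theorem 3.1 cannot be weakened to analyticity in a strip of any prescribed width. For $S\propto\exp(-|\xi|^\alpha)$, the theorem shows that maximality fails when $\alpha>1$. When $0<\alpha<1$ it holds by Proposition 2.1, since the inequality $(s+t)^\alpha\le t^\alpha+\alpha s^\alpha$ for $0\le s\le t$ gives $S*S\le CS$. Our results do not decide the case $\alpha=1$, or the rational quadratic kernels in general.

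One cannot replace generic functions by arbitrary ones in Theorem 3.1, nor $V$ by its closure. The function $g(x)=K(x)-K(1-x)$ is nonzero and odd about $1/2$. So the two densities proportional to $\exp\{\pm g(x_1)\cdots g(x_{r+1})\}$ have the same $r$ dimensional marginals.

When $d\ge3$, the spaces in Theorem 4.1 cannot all be equal. If $1,g,h$ are linearly independent elements of a common space, let $\eta$ be the determinant with rows $(1,g(x_i),h(x_i))$, $i=1,2,3$. Exchanging two of these variables changes the sign of $\eta$. So the densities proportional to $e^{\eta}$ and $e^{-\eta}$ have the same univariate marginals.

The argument given for Theorem 3.2 of Lin & Jeon uses only that the norm dominates the supremum norm and that the spaces are dense in $L^2$. Theorem 3.1 shows that these properties cannot suffice. The step at issue is the claim that their convex functional exceeds its minimum by a fixed positive amount on a unit sphere about the minimizer. That amount is in fact zero, as one sees along an orthonormal sequence. Proposition 2.1 confirms that the Sobolev model is nevertheless maximal.

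Our results concern exact determination, and in neither theorem is the inverse of the marginal map continuous in the uniform norm. Both model spaces are dense in $C([0,1]^d)$, so their densities approximate any positive continuous density, including nonuniform ones with uniform marginals.
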